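# A SHORT PROOF OF WEAK CONVERGENCE FOR CROMBEZ'S ADAPTIVE PARALLEL PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely many closed convex sets with a common point in a real Hilbert space. Crombez proved that his adaptive parallel projection method converges weakly to such a point, provided that each set is selected at bounded intervals and the weights of the selected violated sets stay bounded away from zero. We give a short, self-contained proof of this theorem. The parallel step and its correction are treated as two instances of one elementary step onto a half-space, and the same lemma shows that both are well defined. Neither an auxiliary Hilbert space nor a projection onto an intersection of half-spaces is needed.

*Key words and phrases.* Convex feasibility problem, parallel projection method, Fejér monotonicity, weak convergence.

## 1. Introduction

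Let $C_1,\dots,C_m$ be closed convex subsets of a real Hilbert space $H$ whose intersection $C^*$ is nonempty. The convex feasibility problem asks for a point of $C^*$. Projection methods approach such a point by means of the metric projections $P_j$ onto the individual sets $C_j$; see [1] for a survey and [4], [6], [11] for parallel methods with extrapolation.

In a parallel method, the step from $x_k$ uses a nonempty block $J_{k+1}\subset J=\{1,\dots,m\}$ and weights $\mu_{k+1}(j)\ge0$, $j\in J_{k+1}$, with sum $1$. We impose two conditions on these choices.

**(Control 1).** *There is an integer $M\ge1$ such that $J_{n+1}\cup\dots\cup J_{n+M}=J$ for all $n\ge0$.*

**(Control 2).** *There is $\delta>0$ such that $\mu_{k+1}(j)\ge\delta$ whenever $j\in J_{k+1}$ and $x_k\notin C_j$.*

Crombez [5] follows each extrapolated parallel step by a test and, if necessary, a correction. His convergence theorem reads as follows.

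**Theorem 1.** *Let $C_1,\dots,C_m$ be closed convex subsets of a real Hilbert space $H$ with $C^*=\bigcap_j C_j\neq\emptyset$. Let $x_0\in H$, and assume (Control 1) and (Control 2). Given $x_k$, define*

$$
\begin{aligned}
v_{k+1}&=x_k+\lambda_{k+1}\sum_{j\in J_{k+1}}\mu_{k+1}(j)(P_jx_k-x_k),\\
\lambda_{k+1}&=\frac{\sum_{j\in J_{k+1}}\mu_{k+1}(j)\|x_k-P_jx_k\|^2}{\big\|x_k-\sum_{j\in J_{k+1}}\mu_{k+1}(j)P_jx_k\big\|^2},
\end{aligned}
\tag{1}
$$

*where $v_{k+1}=x_k$ is understood if $x_k$ lies in every set of the block. Let $x_1=v_1$. For $k\ge1$ write*

$$
\begin{aligned}
\alpha_k&=\langle x_{k-1}-v_k,\,v_{k+1}-v_k\rangle, &\qquad \beta_k&=\|v_k-x_{k-1}\|^2,\\
\gamma_k&=\|v_{k+1}-x_k\|^2, & \zeta_k&=\beta_k\gamma_k-\alpha_k^2 .
\end{aligned}
$$

*Let $x_{k+1}=v_{k+1}$ if $\alpha_k\le0$, and otherwise let*

$$
x_{k+1}=v_{k+1}+\frac{\alpha_k\gamma_k}{\zeta_k}(v_k-x_{k-1})+\frac{\alpha_k^2}{\zeta_k}(v_{k+1}-x_k).
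\tag{2}
$$

*Then the sequence $\{x_k\}_{k=0}^{+\infty}$ is well defined and converges weakly to a point of $C^*$.*

The convention after (1) covers the case $\lambda_{k+1}=0/0$, in which the vector multiplied by $\lambda_{k+1}$ is zero. In [5] the blocks have a fixed size $r$ and $\delta<1/r$; we do not need these restrictions.

The proof in [5] transfers the iteration to $L^2([0,1],H)$, extending Pierra's product space construction [11]. It excludes $\zeta_k=0$ through the equality case of the Cauchy–Schwarz inequality, and it places the point (2) on two hyperplanes. We know of no other published proof of this theorem.

The shortest alternative that we can assemble from the literature stays in $H$ and identifies $x_{k+1}$ as the projection of $x_k$ onto the intersection of two half-spaces. Such projections were analysed by Schöpfer and Schuster [12]; see Wald and Schuster [13, Proposition 2.6] for the Hilbert space version, and Pang [10] for their use in feasibility problems. On that route one still has to prove that the two normals are independent and check the optimality conditions for the projection.

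Our proof omits this identification. The correction is a step onto a *single* half-space, whose inequality is a positive combination of two inequalities already at hand. The lemma that handles (1) therefore handles (2) as well, and it gives $\zeta_k>0$ with no separate argument. Only one orthogonality relation has to be carried from one iteration to the next.

The individual ideas have precedents. Combining inequalities into one is the surrogate technique used in [6]. Combining two successive directions that form an obtuse angle goes back to Camerini, Fratta and Maffioli [3]. Orthogonalizing one normal against another before a second projection appears, for linear equations, in Needell and Ward [8, Algorithm 1.2]. The resulting estimate (8) is the one in [13, Proposition 2.6], and Section 4 is the standard argument based on Opial's method [9] (compare [7, proof of Theorem 16]). What we contribute is the short derivation in Section 3, and with it the simpler proof of Theorem 1.

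We use three textbook facts [2] without proof: bounded sequences in $H$ have weakly convergent subsequences, closed convex sets are weakly closed, and

$$
\langle z-x,\,P_jx-x\rangle\ge\|P_jx-x\|^2\qquad(x\in H,\ z\in C_j).
\tag{3}
$$

Section 2 introduces the half-space step and applies it to (1). Section 3 applies it to (2), and Section 4 deduces weak convergence.

## 2. The half-space step

Call the step from $x$ to $y$ *safe* if

$$
\langle z-y,\,y-x\rangle\ge0\qquad\text{for all } z\in C^*.
$$

A step of length zero is safe. Expanding $\|(z-y)+(y-x)\|^2$ shows that every safe step satisfies

$$
\|y-z\|^2+\|y-x\|^2\le\|x-z\|^2\qquad(z\in C^*).
\tag{4}
$$

**Lemma 1.** *Let $x,w\in H$ and $c>0$, and suppose that $\langle z-x,w\rangle\ge c$ for all $z\in C^*$. Then $w\ne0$, and the step from $x$ to $y=x+cw/\|w\|^2$ is safe.*

*Proof.* Since $C^*\neq\emptyset$ and $c>0$, we have $w\ne0$. For $z\in C^*$ we get $\langle z-y,w\rangle=\langle z-x,w\rangle-c\ge0$, and $y-x$ is a positive multiple of $w$. □

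From now on, denote the parallel step and the correction by

$$
d_k=v_{k+1}-x_k,\qquad e_k=x_{k+1}-v_{k+1}.
$$

**Lemma 2.** *Whenever $x_k$ is defined, so is $v_{k+1}$. The step from $x_k$ to $v_{k+1}$ is safe, and*

$$
\delta\,\|P_jx_k-x_k\|^2\le\|d_k\|^2\qquad(j\in J_{k+1}).
\tag{5}
$$

*Proof.* If $x_k$ lies in every set of the block, then $d_k=0$ and the claims are trivial. Otherwise put

$$
w=\sum_{j\in J_{k+1}}\mu_{k+1}(j)(P_jx_k-x_k),\qquad
c=\sum_{j\in J_{k+1}}\mu_{k+1}(j)\|P_jx_k-x_k\|^2 .
$$

By (Control 2), $c\ge\delta\|P_jx_k-x_k\|^2$ for each $j\in J_{k+1}$; in particular $c>0$. Averaging (3) gives $\langle z-x_k,w\rangle\ge c$ for $z\in C^*$. By Lemma 1, $w\neq0$, and the step (1), which is $d_k=cw/\|w\|^2$, is safe. Finally, $\|w\|^2\le c$ by convexity of the squared norm, so $\|d_k\|^2=c^2/\|w\|^2\ge c$. □

## 3. Construction of the corrected iterates

**Proposition 1.** *For every $k\ge0$ the point $x_{k+1}$ is well defined, the step from $v_{k+1}$ to $x_{k+1}$ is safe, and $\langle e_k,d_k\rangle=0$.*

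*Proof.* We use induction on $k$. If $k=0$ or $\alpha_k\le0$, then $e_k=0$ and there is nothing to prove. So let $k\ge1$ and $\alpha_k>0$.

Since $v_{k+1}-v_k=e_{k-1}+d_k$ and $\langle e_{k-1},d_{k-1}\rangle=0$, we have $\alpha_k=-\langle d_{k-1},d_k\rangle$. Hence $\gamma_k=\|d_k\|^2>0$, and the vector

$$
w=d_{k-1}+\frac{\alpha_k}{\gamma_k}\,d_k
$$

satisfies

$$
\langle w,d_k\rangle=0,\qquad
\|w\|^2=\langle w,d_{k-1}\rangle=\beta_k-\frac{\alpha_k^2}{\gamma_k}=\frac{\zeta_k}{\gamma_k}.
\tag{6}
$$

By definition, $\alpha_k=\langle v_k-v_{k+1},d_{k-1}\rangle$. Thus, for $z\in C^*$,

$$
\langle z-v_{k+1},w\rangle
=\alpha_k+\langle z-v_k,d_{k-1}\rangle+\frac{\alpha_k}{\gamma_k}\langle z-v_{k+1},d_k\rangle
\ \ge\ \alpha_k,
\tag{7}
$$

because the steps from $x_{k-1}$ to $v_k$ and from $x_k$ to $v_{k+1}$ are safe by Lemma 2.

Apply Lemma 1 with $x=v_{k+1}$ and $c=\alpha_k$. It gives $w\ne0$, so $\zeta_k>0$ by (6), and (2) reads

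$$
e_k=\frac{\alpha_k\gamma_k}{\zeta_k}\,w=\frac{\alpha_k}{\|w\|^2}\,w .
$$

This is exactly the safe step of Lemma 1, and it is orthogonal to $d_k$ by (6). □

Applying (4) to the two safe steps that lead from $x_k$ to $x_{k+1}$, we obtain

$$
\|x_{k+1}-z\|^2+\|d_k\|^2+\|e_k\|^2\le\|x_k-z\|^2\qquad(z\in C^*,\ k\ge0).
\tag{8}
$$

## 4. Weak convergence of the sequence

By (8), for each $z\in C^*$ the sequence $\{\|x_k-z\|\}$ is nonincreasing and hence convergent. It follows that $\{x_k\}$ is bounded and, again by (8), that $d_k\to0$ and $e_k\to0$.

Fix $j\in J$. For each $n\geq 0$, (Control 1) provides an index $k(n)$ with $n\le k(n)<n+M$ and $j\in J_{k(n)+1}$. By (5) and the triangle inequality,

$$
\|P_jx_{k(n)}-x_n\|\le\delta^{-1/2}\|d_{k(n)}\|+\sum_{i=n}^{n+M-1}\|d_i+e_i\|\longrightarrow0\qquad(n\to+\infty).
$$

The points $P_jx_{k(n)}$ lie in the weakly closed set $C_j$, so every weak subsequential limit of $\{x_n\}$ lies in $C_j$. As $j$ was arbitrary, every such limit lies in $C^*$.

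Let $a$ and $b$ be two such limits. Since $a,b\in C^*$, the quantity

$$
2\langle x_n,a-b\rangle=\|x_n-b\|^2-\|x_n-a\|^2+\|a\|^2-\|b\|^2
$$

converges. Evaluating its limit along subsequences converging weakly to $a$ and to $b$ gives $\langle a,a-b\rangle=\langle b,a-b\rangle$, that is, $a=b$.

Thus every subsequence of the bounded sequence $\{x_n\}$ has a further subsequence converging weakly to one and the same point $a\in C^*$. Therefore $\{x_n\}$ converges weakly to $a$, and Theorem 1 is proved. □

## References

[1] Bauschke, H.H., and Borwein, J.M., *On projection algorithms for solving convex feasibility problems*, SIAM Rev. **38** (1996), 367–426.

[2] Bauschke, H.H., and Combettes, P.L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham (2017).

[3] Camerini, P.M., Fratta, L., and Maffioli, F., *On improving relaxation methods by modified gradient techniques*, Math. Programming Stud. **3** (1975), 26–34.

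[4] Combettes, P.L., *Hilbertian convex feasibility problem: convergence of projection methods*, Appl. Math. Optim. **35** (1997), 311–330.

[5] Crombez, G., *An adaptive parallel projection method for solving convex feasibility problems*, J. Appl. Anal. **3** (1997), 269–284.

[6] Kiwiel, K.C., *Block-iterative surrogate projection methods for convex feasibility problems*, Linear Algebra Appl. **215** (1995), 225–259.

[7] Kolobov, V.I., Reich, S., and Zalas, R., *Weak, strong and linear convergence of a double-layer fixed point algorithm*, arXiv:1703.09426 (2017).

[8] Needell, D., and Ward, R., *Two-subspace projection method for coherent overdetermined systems*, arXiv:1204.0277 (2012).

[9] Opial, Z., *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.

[10] Pang, C.H.J., *Set intersection problems: supporting hyperplanes and quadratic programming*, arXiv:1212.6843 (2012).

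[11] Pierra, G., *Decomposition through formalization in a product space*, Math. Programming **28** (1984), 96–115.

[12] Schöpfer, F., and Schuster, T., *Fast regularizing sequential subspace optimization in Banach spaces*, Inverse Problems **25** (2009), 015013.

[13] Wald, A., and Schuster, T., *Sequential subspace optimization for nonlinear inverse problems*, arXiv:1602.06781 (2016).
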